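\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bB}{{\bf B}}\newcommand{\bD}{{\bf D}}\newcommand{\bE}{{\bf E}}
\newcommand{\bG}{{\bf G}}\newcommand{\bH}{{\bf H}}\newcommand{\bI}{{\bf I}}
\newcommand{\bR}{{\bf R}}\newcommand{\bS}{{\bf S}}\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}\newcommand{\bV}{{\bf V}}\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\ba}{{\bf a}}\newcommand{\bg}{{\bf g}}\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}\newcommand{\bw}{{\bf w}}\newcommand{\by}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bDe}{\bm{\Delta}}\newcommand{\bOm}{\bm{\Omega}}
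\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Joint Tracy-Widom Law for the Largest Roots of\\ All Pairwise F Type Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bS_i=\bX_i\bX_i^T$, $1\le i\le K$, where the $\bX_i$ are independent real $p\times n_i$ matrices with independent standardized entries and each $n_i$ is proportional to $p$. For $i\ne j$ let $\lambda_{ij}$ be the largest root of $\det(\lambda\bS_j-\bS_i)=0$. These $K(K-1)$ roots are computed from only $K$ matrices. We show that for fixed $K$ they nevertheless converge, after normalization, to independent Tracy-Widom variables, for general entries with bounded moments and whether or not the $\bS_i$ are invertible. For Gaussian samples of equal size we then determine how large $K$ may be. The outcomes of the $K(K-1)$ largest root tests are asymptotically independent in total variation if and only if $K=o(p^{4/9})$. When $K/p^{4/9}$ converges we compute the limit of the total variation distance.

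\medskip
{\small\bf KEY WORDS}: Tracy-Widom distribution, F matrix, multiple comparisons, total variation distance, phase transition.
\end{abstract}

\section{Introduction}

High-dimensional data often come in several groups, and one wishes to know which groups share a covariance matrix. For a single variable the classical procedure is that of Hartley \cite{Har}: form the variance ratio of every ordered pair of groups and take the largest. For many variables the ratio is replaced by Roy's largest root. If $\bX_1,\dots,\bX_K$ are the data matrices, with $p$ rows each, and $\bS_i=\bX_i\bX_i^T$, this is the largest root $\lambda_{ij}$ of
\begin{equation}\label{pencil}
\det(\lambda\bS_j-\bS_i)=0 .
\end{equation}
Simultaneous tests built on such roots go back at least to \cite{Gna}. To calibrate them one needs the joint law of the roots.

One root at a time is well understood. Johnstone \cite{J08} obtained the Tracy-Widom limit for Wishart matrices of even dimension. Han, Pan and Zhang \cite{HPZ} extended it to all dimensions, to general entries and to singular $\bS_j$. Han, Pan and Yang \cite{HPY} treated a model that also contains canonical correlations, and Fan and Johnstone \cite{FJ} treated the regular edges of indefinite covariance type matrices.

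The argument of \cite{HPZ} has a striking by-product. It conditions on the denominator $\bS_j$, finds the Tracy-Widom law around a random center $\hat\mu_p$, and then shows that the randomness of $\hat\mu_p$ is negligible. Two roots with the same denominator are therefore asymptotically independent, whereas two variance ratios with the same denominator, from large samples of equal size, have correlation close to $1/2$. This raises a question which seems not to have been asked. Are all the $K(K-1)$ roots independent, and if so, for how many groups? Conditioning on one matrix says nothing about the triple $(\lambda_{12},\lambda_{23},\lambda_{31})$, whose product equals one when $p=1$.

We answer both parts. For fixed $K$ the whole array converges to independent Tracy-Widom variables, under moment conditions only. For growing $K$ we consider Gaussian samples of equal size and the table that records which of the $K(K-1)$ tests reject at level $\alpha$. Its total variation distance from a table of independent coin tosses passes from $0$ to $1$ when $K$ is of order $p^{4/9}$, along an explicit curve. What destroys independence is exactly the fluctuation of $\hat\mu_p$, which is invisible for one pair.

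Some related work should be mentioned. Asymptotic independence of different edges of one matrix was proved in \cite{Bor,HHN} for complex ensembles, and independence of the local statistics of two correlated Wigner type matrices in \cite{Kol}. Our table is a directed random graph with a latent matrix at each vertex. For latent vectors on a sphere, the threshold for convergence to the Erd\H{o}s-R\'enyi graph was found in \cite{BDER} and the critical window in \cite{MW}; see \cite{RR} for the Wishart analogue. Those transitions are governed by triangles. Ours is governed by paths of length two, as happens for some masked Wishart matrices \cite{BBH}.

We now describe the proof. For Gaussian data write the normalized root as
\[
\xi_{ij}=(\xi_{ij}-\Delta_{ij})+\Delta_{ij},
\]
where $\Delta_{ij}$, of size $p^{-1/3}$, is a sum of linear spectral statistics of $\bS_i$ and $\bS_j$. The first term moves by $o(p^{-1/3})$ when the eigenvalues of $\bS_i,\bS_j$ are resampled and their eigenvectors are kept. To see this we magnify the change of eigenvalues by a power of $p$ and use convexity, after which Gordon's inequality is accurate enough. Given all the eigenvalues, each root is a function of the relative position of two Haar distributed frames. Such functions are close to independent for $K$ up to order $\sqrt p$, because the relevant representations of $SO(p)$ have large dimension. This step combines the entropy bound of Liu and R\'acz \cite{LR}, read on a group as in Bangachev and Bresler \cite{BB}, with Gowers' quasirandomness \cite{Gow} and with hypercontractivity, whose use on $SO(p)$ is in the spirit of \cite{EKLM}. What remains is a model with small random row and column effects, and we compute its likelihood ratio. General entries are handled by the Green function comparison of \cite{EYY}.

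Section 2 states the results and Section 3 applies them to multiple comparisons. Section 4 proves the joint limit for Gaussian entries, Section 5 proves the transition, and Section 6 removes the Gaussian assumption from the joint limit.

\section{The main results}

\begin{cond}\label{c1}
The matrix $\bX_i$ is $p\times n_i$. The entries of $\bX_1,\dots,\bX_K$ are real and independent, with mean zero and variance one. For every $q$ their $q$th absolute moments are bounded by a constant $C_q$.
\end{cond}

\begin{cond}\label{c2}
As $p\to\infty$, $p/n_i\to d_i\in(0,\infty)\setminus\{1\}$, and $\lim p/(n_i+n_j)<1$ for $i\ne j$.
\end{cond}

For $i\ne j$ put $N=n_i+n_j$ and define $\gamma,\psi\in(0,\pi)$ by $\sin^2(\gamma/2)=p/N$ and $\sin^2(\psi/2)=n_i/N$. Set
\begin{equation}\label{norm}
\mu_{ij}=\tan^2\frac{\gamma+\psi}{2},\qquad
\sigma_{ij}^3=\frac{16}{N^2\sin\gamma\,\sin\psi\,\sin^2(\gamma+\psi)},\qquad
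\xi_{ij}=\frac{\log\lambda_{ij}-\log\mu_{ij}}{\sigma_{ij}} .
\end{equation}
If (\ref{pencil}) has no largest positive root, an event of vanishing probability, put $\xi_{ij}=0$. Up to factors $1+O(p^{-1})$ these are the constants of \cite{J08,HPZ} on the logarithmic scale. (For $p>n_j$ the angles of \cite{HPZ} are $\pi-\psi$ and $\pi-\gamma$, which give the same values.) Let $F_1$ be the Tracy-Widom distribution function of type one.

\begin{thm}\label{t1}
Let $K\ge2$ be fixed and suppose that Conditions \ref{c1} and \ref{c2} hold. Then for all real $s_{ij}$,
\[
\lim_{p\to\infty}\PP\big(\xi_{ij}\le s_{ij}\text{ for all }i\ne j\big)=\prod_{i\ne j}F_1(s_{ij}).
\]
\end{thm}

Now let the entries be standard normal and let all $n_i$ equal $n$, with $p/n\to d\in(0,2)\setminus\{1\}$. Fix $\alpha\in(0,1)$, define $s_p$ by $\PP(\xi_{12}>s_p)=\alpha$, and let
\[
Y_{ij}=I(\xi_{ij}>s_p),\qquad i\ne j,
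\]
be the outcomes of the pairwise tests. Write $\mathrm{TV}_{p,K}$ for the total variation distance between the law of $(Y_{ij})_{i\ne j}$ and that of $K(K-1)$ independent Bernoulli$(\alpha)$ variables. With $s_\alpha=F_1^{-1}(1-\alpha)$ and $h=\sqrt{d(2-d)}$, put
\begin{equation}\label{Omega}
\cI=\frac{F_1'(s_\alpha)^2}{\alpha(1-\alpha)},\qquad
\bOm=8d\Big(\frac{h(1-d)^2}{4d^2}\Big)^{2/3}
\begin{pmatrix}(1+h)^{-2}&-(3-d)^{-2}\\-(3-d)^{-2}&(1-h)^{-2}\end{pmatrix}.
\end{equation}

\begin{thm}\label{t2}
In this Gaussian setting, let $K=K(p)\ge2$ satisfy $K/p^{4/9}\to\kappa\in[0,\infty]$. Then
\[
\lim_{p\to\infty}\mathrm{TV}_{p,K}=2\Phi(v/2)-1,\qquad v^2=\tfrac12\,\kappa^3\,\cI^2\tr\bOm^2,
\]
where $\Phi$ is the standard normal distribution function. In particular, $\mathrm{TV}_{p,K}\to0$ if and only if $K=o(p^{4/9})$, and $\mathrm{TV}_{p,K}\to1$ if and only if $K/p^{4/9}\to\infty$.
\end{thm}

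\begin{rmk}
Lemmas \ref{shift} and \ref{cond} below show that the correlations of $(Y_{12},Y_{13})$, $(Y_{13},Y_{23})$ and $(Y_{12},Y_{23})$ are asymptotic to $p^{-2/3}\cI$ times $\Omega_{11}$, $\Omega_{22}$ and $\Omega_{12}$ respectively. The number of such pairs of tests has order $K^3$, and $K^3p^{-4/3}\asymp1$ gives the exponent $4/9$. Theorem \ref{t2} says that no other feature of the table reveals the dependence earlier, or adds information at the threshold.
\end{rmk}

\begin{rmk}
When $K/p^{4/9}\to\infty$, the real array $(\xi_{ij})$ is also asymptotically singular to the product of its marginals. Below the threshold our total variation statement concerns the test outcomes. We do not prove it for the real array, or for non-Gaussian entries.
\end{rmk}

\section{Application}

Suppose that we observe $\bm\Sigma_i^{1/2}\bX_i$, $1\le i\le K$, where the $\bm\Sigma_i$ are positive definite and the assumptions of Theorem \ref{t1} hold. Let $\hat\xi_{ij}$ be (\ref{norm}) computed from the observations. Then $\hat\xi_{ij}=\xi_{ij}$ whenever $\bm\Sigma_i=\bm\Sigma_j$. Under the hypothesis $\bm\Sigma_1=\dots=\bm\Sigma_K$, the multivariate form of Hartley's statistic therefore satisfies
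\[
\lim_{p\to\infty}\PP\Big(\max_{i\ne j}\hat\xi_{ij}\le s\Big)=F_1(s)^{K(K-1)} .
\]
More generally, let the populations fall into classes of sizes $K_1,K_2,\dots$ with a common covariance matrix in each class, and test every ordered pair at level $\alpha$. The number of false rejections is then asymptotically binomial with parameters $\sum_aK_a(K_a-1)$ and $\alpha$. Hence \v{S}id\'ak's correction controls the familywise error in the limit and is exact under the complete null, also when some sample covariance matrices are singular.

Theorem \ref{t2} marks the range of this approximation for Gaussian data. If $K=o(p^{4/9})$, every procedure based on the table $(Y_{ij})$ can be calibrated as if the tests were independent. At $K\asymp p^{4/9}$ the numbers of rejections involving each group become detectably overdispersed. The statistic (\ref{T}) below is asymptotically optimal for detecting this.

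\section{Proof of Theorem \ref{t1}: Standard Gaussian distribution}

The letter $M$ denotes constants that may change from line to line. An event holds with high probability if its complement has probability $O(p^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$ we have $|X|\le p^\epsilon Y$ with high probability.

In this section and the next the entries are standard normal. Thus we may write
\[
\bS_i=\max(p,n_i)\,\bU_i\diag(\bD_i,0)\,\bU_i^T ,
\]
where the diagonal matrix $\bD_i$ lists the nonzero eigenvalues of $\bS_i/\max(p,n_i)$ in decreasing order, $\bU_i$ is Haar distributed on $SO(p)$, and all these matrices are independent.

Until Section \ref{s43} we consider one pair. Put
\[
N=n_1+n_2,\quad k=\min(p,n_2),\quad m=\max(p,n_2),\quad l=N-m,\quad y=k/m ,
\]
so that $km=pn_2$ and $k-l=p-n_1$. Let $\bW$ be the Schur complement of the lower right block of size $p-k$ in $\bU_2^T\bS_1\bU_2$. It is independent of $\bD_2$ and is distributed as $\bZ\bZ^T$, with $\bZ$ a $k\times l$ standard Gaussian matrix. As in \cite[Section 6]{HPZ}, the nonzero roots of $\det(\lambda\bS_2-\bS_1)=0$ are the nonzero eigenvalues of $m^{-1}\bD_2^{-1}\bW$. For a positive diagonal $\bD$ let $\lambda_+(\bD)$ and $\lambda_-(\bD)$ be the largest and smallest nonzero eigenvalues of $m^{-1}\bD^{-1}\bW$. Then $\lambda_+(\bD_2)=\lambda_{12}$ and $\lambda_-(\bD_2)=1/\lambda_{21}$. Accordingly put $\mu_+=\mu_{12}$ and $\mu_-=1/\mu_{21}$. Let $H$ be the distribution function of $\bxi=(\xi_{12},\xi_{21})$. By \cite[Theorem 2.1]{HPZ} both marginals of $H$ converge to $F_1$.

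The values $\theta=\lambda/(1+\lambda)$ at the $k_0=\min(k,l)$ nonzero roots have the Jacobi density \cite{Mui}, proportional to
\begin{equation}\label{jac}
\prod_a\theta_a^{(|n_1-p|-1)/2}(1-\theta_a)^{(|n_2-p|-1)/2}\prod_{a<b}(\theta_a-\theta_b),\qquad 1>\theta_1>\dots>\theta_{k_0}>0 .
\end{equation}
We use two consequences. First, the Hessian of minus the logarithm of (\ref{jac}) is at least $\rho\bI$ with $\rho\asymp p$. Concentration of Lipschitz functions about their medians \cite{BGL} gives
\begin{equation}\label{crude}
\lambda_\pm(\bD_2)-\mu_\pm\prec p^{-1/2}.
\end{equation}
Second, the density is also log-concave in the variables $t_a=\log\lambda_a$, because
\[
\theta_a-\theta_b=\frac{\sinh((t_a-t_b)/2)}{2\cosh(t_a/2)\cosh(t_b/2)} .
\]
By Pr\'ekopa's theorem $\bxi$ has a log-concave density. If log-concave laws on $\mathbb R$ converge weakly to a law with a positive continuous density, then their densities are uniformly bounded and converge locally uniformly \cite{CS}. This applies to the marginals of $H$. In particular $H$ is Lipschitz, uniformly in $p$.

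\subsection{Two key lemmas}

We first define the shifts $\Delta_{ij}$. With the angles of the pair $(1,2)$ let
\[
r_\pm=-\sin\frac{\gamma\pm\psi}{2}=-\frac{\sqrt{pn_2}\pm\sqrt{n_1(N-p)}}{N},\qquad
c_\pm=(1+\sqrt y\,r_\pm)(1+\sqrt y/r_\pm).
\]
Then $\mu_\pm=r_\pm^2/(1-r_\pm^2)$, and $r_+<r_-$ are the two roots of
\begin{equation}\label{quad}
m(r+\sqrt y)^2=l(1-r^2).
\end{equation}
Comparing the two sides at $r=-1,-\sqrt y,0,1$ shows that $r_+\in(-1,-\sqrt y)$, that $r_-\in(0,1)$ if $k<l$, and that $r_-\in(-\sqrt y,0)$ if $k>l$. Hence
\begin{equation}\label{cloc}
0<c_+<(1-\sqrt y)^2,\qquad c_->(1+\sqrt y)^2\ \text{ if }k<l,\qquad c_-<0\ \text{ if }k>l .
\end{equation}
By Condition \ref{c2} the $c_\pm$ have finite limits, for which these inequalities remain strict. Fix a compact interval $J\subset(0,\infty)$ that avoids these limits and contains the limit of $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ in its interior. Let $f_\pm(x)$ be $(x-c_\pm)^{-1}$ times a fixed smooth cutoff, equal to one on $J$ and supported on a slightly larger interval of the same kind. Define
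\[
\varphi_\pm(\bD)=\frac1m\Big(\frac{l}{c_\pm}+\tr f_\pm(\bD)\Big),\qquad
L^{(2)}_\pm=\frac{\varphi_\pm(\bD_2)-\E\varphi_\pm(\bD_2)}{\mu_\pm}.
\]
Up to normalization, $\varphi_+(\bD_2)$ is the center $\hat\mu_p$ of \cite{HPZ} with its random parameter $\hat c_p$ frozen. Define $L^{(1)}_\pm$ by exchanging the two samples, and put
\[
\bDe=(\Delta_{12},\Delta_{21})=\Big(\frac{L_+^{(2)}-L_-^{(1)}}{\sigma_{12}},\ \frac{L_+^{(1)}-L_-^{(2)}}{\sigma_{21}}\Big).
\]

\begin{lem}\label{shift}
(i) Let $\bxi',\bDe'$ be obtained by replacing $\bD_1,\bD_2$ with independent copies and keeping $\bU_1,\bU_2$. Then
\[
|(\bxi-\bDe)-(\bxi'-\bDe')|\prec p^{-13/30}.
\]
(ii) The variables $pL^{(i)}_\pm$, and hence $p^{1/3}\bDe$, are sub-Gaussian uniformly in $p$. If $n_1=n_2=n$, then $\ba_i=\sigma_{12}^{-1}(-L^{(i)}_-,L^{(i)}_+)^T$ satisfies $p^{1/3}\ba_i\Rightarrow N(0,\bOm)$.
\end{lem}

\begin{proof}
Write $\bD=\bD_2$ and let $\bD'$ be its copy. By rigidity \cite[Theorem 2.10]{BEKYY}, the $a$th entry of $\bD$ is within $O_\prec(p^{-2/3}\min(a,k+1-a)^{-1/3})$ of the corresponding quantile of the Marchenko-Pastur law $\varrho$ with ratio $y$. For $(c,r)=(c_\pm,r_\pm)$, the formula for the Stieltjes transform of $\varrho$ and (\ref{quad}) give
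\[
\frac{l}{mc}+y\int\frac{\varrho(dx)}{x-c}
=\frac{r}{1+\sqrt y\,r}\Big(\frac{l}{m(r+\sqrt y)}-\sqrt y\Big)=\frac{r^2}{1-r^2}.
\]
Consequently
\begin{equation}\label{rig}
\|\bD-\bD'\|\prec p^{-2/3},\qquad \|\bD-\bD'\|_F^2\prec p^{-1},\qquad \varphi_\pm(\bD)-\mu_\pm\prec p^{-1}.
\end{equation}

We claim that, uniformly over deterministic diagonal matrices $\bD_0$ with entries in $J$,
\begin{equation}\label{gordon}
\pm\lambda_\pm(\bD_0)\le\pm\varphi_\pm(\bD_0)+O_\prec(p^{-1/2}).
\end{equation}
Let $\bw$ range over $\{\bw^T\bD_0\bw=1\}$ and $\bv$ over the unit sphere of $\mathbb R^l$. Then $\sqrt{m\lambda_+}$ is $\max_\bw\max_\bv\bw^T\bZ\bv$. Likewise $\sqrt{m\lambda_-}$ is the $\min_\bw\max_\bv$ if $k<l$, and the $\min_\bv\max_\bw$ if $k>l$. By the Slepian and Gordon inequalities \cite{Gor}, the upper tail of the max-max and the lower tail of either min-max are at most twice the corresponding tails for
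\[
\Gamma(\bw,\bv)=\bg^T\bw+|\bw|\,\tilde\bg^T\bv ,
\]
where $\bg,\tilde\bg$ are independent standard Gaussian vectors. For $c=c_\pm$ put
\[
A=\bg^T(\bD_0-c)^{-1}\bg,\quad B=|\tilde\bg|^2/c,\quad A'=\bw^T(\bD_0-c)\bw,\quad B'=c|\bw|^2 .
\]
Then $A+B=m\varphi_\pm(\bD_0)+O_\prec(p^{1/2})$ and $A'+B'=1$. Moreover $|\bw||\tilde\bg|=\sqrt{BB'}$ and $|\bg^T\bw|\le\sqrt{AA'}$, with equality if $\bw$ is proportional to $(\bD_0-c)^{-1}\bg$.

For $c=c_+$ the four quantities are positive by (\ref{cloc}), so $\Gamma\le\sqrt{AA'}+\sqrt{BB'}\le\sqrt{A+B}$. For $c=c_-$ there is nothing to prove unless $\varphi_-(\bD_0)\ge p^{-1/2+\epsilon}$, and then $A+B>0$ with high probability. We use
\[
\sqrt{x_1x_2}-\sqrt{x_3x_4}\ge\sqrt{(x_1-x_3)(x_2-x_4)}\qquad(x_1\ge x_3\ge0,\ x_2\ge x_4\ge0).
\]
If $k<l$, then $A,A'<0$, and $\max_\bv\Gamma\ge\sqrt{BB'}-\sqrt{AA'}\ge\sqrt{A+B}$ for every $\bw$. If $k>l$, then $B,B'<0$. Taking $\bw$ to be a positive multiple of $(\bD_0-c)^{-1}\bg$ gives $\Gamma\ge\sqrt{AA'}-\sqrt{BB'}\ge\sqrt{A+B}$ for every $\bv$. This proves (\ref{gordon}).

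We now improve the precision by convexity. Write $\bW=\bR\bR^T$ with $\bR$ of full column rank. Then $\lambda_\pm(\bD_0)$ are the extreme eigenvalues of $m^{-1}\bR^T\bD_0^{-1}\bR$, so $\pm\lambda_\pm$ is convex as a function of $\bD_0^{-1}$. Take $t=p^{3/5}$ and define $\tilde\bD$ by
\[
\tilde\bD^{-1}=\bD^{-1}+t(\bD'^{-1}-\bD^{-1}).
\]
This matrix is independent of $\bW$, and by (\ref{rig}) its entries lie in $J$ with high probability. Therefore
\begin{align*}
\pm\big(\lambda_\pm(\bD')-\lambda_\pm(\bD)\big)
&\le\pm t^{-1}\big(\lambda_\pm(\tilde\bD)-\lambda_\pm(\bD)\big)\\
&\le\pm t^{-1}\big(\varphi_\pm(\tilde\bD)-\varphi_\pm(\bD)\big)+O_\prec(p^{-1/2}/t)\\
&=\pm\big(\varphi_\pm(\bD')-\varphi_\pm(\bD)\big)+O_\prec(tp^{-2}+p^{-1/2}/t).
\end{align*}
The second line uses (\ref{gordon}) for $\tilde\bD$, and (\ref{crude}) and (\ref{rig}) for $\bD$. The third is Taylor's formula in the entries of $\bD^{-1}$, whose remainder is at most $Mtp^{-1}\|\bD-\bD'\|_F^2$. Exchanging $\bD$ and $\bD'$ gives the opposite inequality. With (\ref{crude}) and (\ref{rig}) we conclude that
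\[
\log\lambda_\pm(\bD')-\log\lambda_\pm(\bD)=\frac{\varphi_\pm(\bD')-\varphi_\pm(\bD)}{\mu_\pm}+O_\prec(p^{-11/10}).
\]
Next replace $\bD_1$ in the same way, with the samples exchanged. Dividing by $\sigma_{12},\sigma_{21}\asymp p^{-2/3}$ proves (i).

As a function of the Gaussian matrix $\bX_2$, $\tr f_\pm(\bD_2)$ has squared gradient $4m^{-1}\tr\bD_2f_\pm'(\bD_2)^2\le M$. This gives the sub-Gaussian bound. The same computation lets us replace $f_\pm$ by their limits in the central limit theorem for real Wishart matrices \cite{LP}. That theorem says that centered traces of smooth functions $f,g$ are asymptotically jointly normal with covariance $2\sum_{j\ge1}j\hat f_j\hat g_j$, where $f(1+y+2\sqrt y\cos t)=\hat f_0+2\sum_{j\ge1}\hat f_j\cos jt$. The expansion of the Poisson kernel gives $(\hat f_\pm)_j=-\mu_\pm r_\pm^{j-1}/\sqrt y$. Since $m^2y=pn_2$, the limiting covariances of $\sqrt{pn_2}\,L_\pm^{(2)}$ are the limits of
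\[
2(1-rr')^{-2},\qquad r,r'\in\{r_+,r_-\}.
\]
For $n_1=n_2=n$ we have $r_\pm^2\to(1\pm h)/2$, $r_+r_-\to(d-1)/2$ and $p^2\sigma_{12}^3\to4d^2/(h(1-d)^2)$. This yields (\ref{Omega}).
\end{proof}

The second lemma concerns the two roots of the same pair. Put $F(s,t)=F_1(s)F_1(t)$.

\begin{lem}\label{edges}
Uniformly on compact subsets of $\mathbb R^2$, we have $\nabla H\to\nabla F$ and
\[
C_p(s,t):=H(s,t)-H(s,\infty)H(\infty,t)=o(p^{-4/9}).
\]
\end{lem}

\begin{proof}
Let $f_1,f_2,\chi$ be smooth functions with compactly supported derivatives, such that $\chi=0$ on the support of $f_1'$ and $\chi=1$ on the support of $f_2'$. We first show that $C=\Cov(f_1(\theta_1),f_2(\theta_{k_0}))$ satisfies
\begin{equation}\label{HS}
|C|\le4\beta_1\beta_2,\qquad
\beta_1=\rho^{-1}\|\chi'\|_\infty\|f_1'(\theta_1)\|_{L^2},\quad
\beta_2=\rho^{-1}\|\chi'\|_\infty\|f_2'(\theta_{k_0})\|_{L^2}.
\end{equation}
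Write (\ref{jac}) as $e^{-\cH}$ with $\cH=\sum_aV(\theta_a)+\sum_{a<b}\omega(\theta_a-\theta_b)$. Here $V''\ge\rho$ and $0\le t^2\omega''(t)\le1$. The functions $V,\omega$, extended by $+\infty$, are increasing limits of smooth functions on $\mathbb R$ with bounded second derivatives that obey the same inequalities; for $\omega$ take the second derivative $(t^2+\epsilon^2)^{-1}$. By monotone convergence it suffices to prove (\ref{HS}) for such smooth potentials.

We use the Helffer-Sj\"ostrand representation \cite{HS}. For vector fields put
\[
\cE(\bu,\bv)=\E\Big[\sum_a\nabla u_a\cdot\nabla v_a+\bu^T(\nabla^2\cH)\bv\Big].
\]
Let $P_t$ be the semigroup of the diffusion $d\theta=-\nabla\cH\,dt+\sqrt2\,dB$. Regard $f_1(\theta_1)$ and $f_2(\theta_{k_0})$ as functions on $\mathbb R^{k_0}$, and take $\bu=\int_0^\infty\nabla P_tf_1\,dt$ and $\bv=\int_0^\infty\nabla P_tf_2\,dt$. Then for all $H^1$ vector fields $\bw$,
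\begin{equation}\label{weak}
\cE(\bu,\bw)=\E f_1'(\theta_1)w_1,\qquad \cE(\bw,\bv)=\E f_2'(\theta_{k_0})w_{k_0},\qquad \cE(\bu,\bv)=C .
\end{equation}
The symmetric matrix $\nabla^2\cH$ has nonpositive off-diagonal entries and row sums at least $\rho$. Differentiating the diffusion in its starting point therefore gives $|\nabla P_tf|_1\le e^{-\rho t}P_t|\nabla f|_1$, where $|\cdot|_1$ is the $\ell^1$ norm. Thus the $L^2$ norms of $\|\chi'\|_\infty|\bu|_1$ and $\|\chi'\|_\infty|\bv|_1$ are at most $\beta_1$ and $\beta_2$.

Let $\chi$ act on vector fields by $(\chi\bu)_a=\chi(\theta_a)u_a$. For any two fields, expansion gives
\begin{multline}\label{IMS}
\cE(\chi\bu,\chi\bv)-\tfrac12\cE(\chi^2\bu,\bv)-\tfrac12\cE(\bu,\chi^2\bv)\\
=\E\sum_a\chi'(\theta_a)^2u_av_a+\tfrac12\E\sum_{a<b}\omega''(\theta_a-\theta_b)\big(\chi(\theta_a)-\chi(\theta_b)\big)^2(u_av_b+u_bv_a).
\end{multline}
The right side is at most $\|\chi'\|_\infty^2\E|\bu|_1|\bv|_1$ in absolute value. Apply (\ref{IMS}) to $(\bu,\bu)$, and with $1-\chi$ in place of $\chi$ to $(\bv,\bv)$. By (\ref{weak}) the subtracted terms vanish, so
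\[
\cE(\chi\bu,\chi\bu)\le\beta_1^2,\qquad \cE((1-\chi)\bv,(1-\chi)\bv)\le\beta_2^2 .
\]
For $(\bu,\bv)$ the left side of (\ref{IMS}) equals $C/2-\cE(\chi\bu,(1-\chi)\bv)$. The Cauchy-Schwarz inequality now gives (\ref{HS}).

Let $\zeta,\zeta'$ be independent, with a smooth even density on $[-1,1]$, and let $0<\delta\le1$. Take for $f_1,f_2$ the averages over $\zeta,\zeta'$ of $I(\xi_{12}\le s+\delta\zeta)$ and $I(\xi_{21}\le t+\delta\zeta')$. Their derivatives are supported near $r_+^2$ and $r_-^2$, which have distinct limits, so $\chi$ can be chosen independent of $p$. Since the marginal densities of $\bxi$ are bounded, $\beta_i^2\le Mp^{-2}p^{4/3}/\delta$. Hence
\begin{equation}\label{moll}
|\E C_p(s+\delta\zeta,t+\delta\zeta')|\le Mp^{-2/3}/\delta .
\end{equation}
As $C_p$ is uniformly Lipschitz, the choice $\delta=p^{-1/3}$ shows that $H\to F$.

By Pr\'ekopa's theorem $\partial_sH(s,t)$ is log-concave in $(s,t)$. For fixed $t$ it is $H(\infty,t)$ times the density of $\xi_{12}$ given $\xi_{21}\le t$, so it converges to $F_1'(s)F_1(t)$, which is smooth and positive. If concave functions converge pointwise to a smooth function, then they and their supergradients converge locally uniformly. The same reasoning applies to $\partial_tH$ and to the marginal densities. Thus $\nabla H\to\nabla F$, and the Lipschitz constant of $\nabla C_p$ on any compact set tends to zero. Since $\zeta,\zeta'$ are centered, (\ref{moll}) yields
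\[
|C_p(s,t)|\le Mp^{-2/3}/\delta+o(1)\,\delta^2 .
\]
Take $\delta=Ap^{-2/9}$, let $p\to\infty$, and then let $A\to\infty$.
\end{proof}

\subsection{The conditional law given the spectra}

For $x\in(-\infty,\infty]^2$ let $Q(x)=\PP(\bxi\le x\mid\bD_1,\bD_2)$, with inequalities understood coordinatewise. Part (ii) of the next lemma is needed only in Section 5.

\begin{lem}\label{cond}
(i) $\sup_x|Q(x)-H(x)|\prec p^{-1/3}$.

(ii) Let $n_1=n_2$ and $x_p\to x$, where each coordinate of $x_p$ either has a finite limit or is identically $+\infty$. Then
\[
p^{1/3}\big(Q(x_p)-H(x_p)+\nabla F(x)\cdot\bDe\big)\to0\quad\text{in }L^2 .
\]
\end{lem}

\begin{proof}
Let $G$ be the distribution function of $\bxi-\bDe$, and put $\tau=p^{-2/5}$ and $\one=(1,1)$. The vector $\bxi'-\bDe'$ of Lemma \ref{shift} has distribution function $G$ and is independent of $(\bD_1,\bD_2)$. Hence, for all $x$,
\begin{equation}\label{sand}
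G(x-\bDe-\tau\one)-R\le Q(x)\le G(x-\bDe+\tau\one)+R .
\end{equation}
Here $R$ is the conditional probability that $|(\bxi-\bDe)-(\bxi'-\bDe')|>\tau$, and $\E R=O(p^{-D})$ for all $D$. Since $\bDe\prec p^{-1/3}$ and $H$ is Lipschitz, $\sup|G-H|\prec p^{-1/3}$. This proves (i).

For (ii) we must show that $G$ is linear on the scale $p^{-1/3}$. We know this only for $H$, which is essentially a convolution of $G$ on that very scale, so we deconvolve. Put $Z_p=p^{1/3}\bDe$ and, for $z\in\mathbb R^2$,
\[
g_p(z)=p^{1/3}\big(G(x_p+p^{-1/3}z)-H(x_p)\big),\qquad
\ell_p(z)=p^{1/3}\big(H(x_p+p^{-1/3}z)-H(x_p)\big).
\]
The $\ell_p$ are uniformly Lipschitz. By Lemma \ref{edges} and the convergence of the marginal densities, they converge to $\ell(z)=\nabla F(x)\cdot z$. Taking expectations in (\ref{sand}) gives, uniformly in $z$,
\begin{equation}\label{conv}
\E g_p(z-Z_p)=\ell_p(z)+O(p^{-1/15}).
\end{equation}
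Choose $A$ with $\PP(|Z_p|\le A)\ge1/2$ for all $p$. As $g_p$ is nondecreasing in each coordinate,
\[
g_p(z+\one)-g_p(z)\le2\,\E\big[g_p(z+(A+1)\one-Z_p)-g_p(z-A\one-Z_p)\big]\le M .
\]
Thus $|g_p(z)-g_p(z')|\le M(1+|z-z'|)$, and (\ref{conv}) at $z=0$ gives $|g_p(z)|\le M(1+|z|)$.

By Helly's theorem, every subsequence has a further subsequence along which $g_p$ converges to a monotone function $g$ at the continuity points of $g$. These points have full Lebesgue measure. Since $\bOm$ is positive definite, Lemma \ref{shift}(ii) shows that $Z_p$ converges in law, with all moments, to a centered Gaussian vector $Z$ having a density. So (\ref{conv}) implies $\E(g-\ell)(z-Z)=0$ for all $z$. The function $g-\ell$ is a tempered distribution and the Fourier transform of a Gaussian has no zeros. Hence $g=\ell$ almost everywhere. By monotonicity, $g_p\to\ell$ locally uniformly.

The linear growth bound now gives $g_p(-Z_p\pm p^{-1/15}\one)+\ell(Z_p)\to0$ in $L^2$. Together with (\ref{sand}) this proves (ii).
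\end{proof}

\subsection{Independence given the spectra}\label{s43}

\begin{lem}\label{group}
There are absolute constants $c_0,M>0$ such that the following holds for large $p$ and $K\le c_0\sqrt p$. For $i<j$ let $f_{ij}:SO(p)\to\{0,1\}^2$ be measurable, with $f_{ij}(\bU\bE)=f_{ij}(\bU)$ for all diagonal $\bE\in SO(p)$. If $\bU_1,\dots,\bU_K$ are independent and Haar distributed, then the law of $(f_{ij}(\bU_i^T\bU_j))_{i<j}$ is within total variation distance $MK^{3/2}/p$ of the product of its marginals.
\end{lem}

\begin{proof}
Let $\vartheta$ be an irreducible unitary representation of $SO(p)$ other than the trivial and the standard one. Let $\phi(\bU)=\langle\vartheta(\bU)e,e\rangle$ for a unit vector $e$. We first show that
\begin{equation}\label{Lq}
\|\phi\|_q\le Mq^2/p\qquad\text{for integers }2\le q\le\sqrt p .
\end{equation}
We have $|\phi|\le1$ and, by Schur orthogonality, $\|\phi\|_2^2=1/\dim\vartheta$. Let $(\nu_1,\dots,\nu_{p'})$ be the highest weight, where $p'=\lfloor p/2\rfloor$, and let $r=\sum_a|\nu_a|\ge2$. Suppose that $1\le r'\le\min(r,p'-2)$ and that $r-r'$ is even. Then $(1,\dots,1,0,\dots,0)$, with $r'$ ones, is a dominant weight below the highest weight. So it is a weight of $\vartheta$ \cite[\S21.3]{Hum}, and counting its Weyl orbit gives
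\begin{equation}\label{dim}
\dim\vartheta\ge2^{r'}\binom{p'}{r'}\ge\Big(\frac{p-1}{r'}\Big)^{r'}.
\end{equation}
If $r>q$, take $r'\in\{q,q+1\}$. Then $\|\phi\|_q\le\|\phi\|_2^{2/q}\le(q+1)/(p-1)$.

Suppose that $r\le q$. Use the bi-invariant metric for which the matrices $e_ae_b^T-e_be_a^T$, $a<b$, are orthonormal. Its Ricci curvature is $(p-2)/2$. By the Bakry-\'Emery theorem \cite{BGL}, the heat semigroup at time $\log(q'-1)/(p-2)$ is a contraction from $L^2$ to $L^{q'}$. The function $\phi$ is an eigenfunction of minus the Laplacian, with eigenvalue $\sum_a\nu_a(\nu_a+p-2a)\le r(r+p-2)$. Taking $q'=2q/r\in[2,q]$, and $r'=r$ in (\ref{dim}), we get for large $p$
\[
\|\phi\|_{q'}\le(q')^{r+r^2/(p-2)}\|\phi\|_2\le(2q')^r\Big(\frac r{p-1}\Big)^{r/2}=\Big(\frac{16q^2}{r(p-1)}\Big)^{r/2}.
\]
Since $\|\phi\|_q\le\|\phi\|_{q'}^{2/r}$, (\ref{Lq}) follows.

Now let $\pi_{ij}$ be the law of $f_{ij}(\bV)$ for Haar distributed $\bV$, and put
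\[
g_{ij}(\bU)=\sum_{\by:\,\pi_{ij}(\by)>0}\frac{\Cov\big(I(f_{ij}(\bV)=\by),\,I(f_{ij}(\bV\bU)=\by)\big)}{\pi_{ij}(\by)} .
\]
This function is continuous and positive definite, and $g_{ij}(\bI)\le3$. By the Peter-Weyl theorem it is a combination of functions $\langle\vartheta(\cdot)e,e\rangle$ with nonnegative coefficients of total mass at most $3$. The trivial representation does not occur because $g_{ij}$ has mean zero. The standard one does not occur because $g_{ij}(\bU\bE)=g_{ij}(\bU)$ and the diagonal matrices of $SO(p)$ sum to zero. Thus $\|g_{ij}\|_q\le Mq^2/p$.

Reveal the vectors $(f_{ij}(\bU_i^T\bU_j))_{i<j}$ in the order $j=2,\dots,K$. Let $R_j$ be the conditional law of the $j$th vector given $\bU_1,\dots,\bU_{j-1}$. The earlier vectors are functions of these matrices. By the chain rule and convexity, the relative entropy of the joint law with respect to $\bigotimes\pi_{ij}$ is therefore at most $\sum_j\E\chi^2(R_j\|\bigotimes_{i<j}\pi_{ij})$. To compute a term, take two independent copies of $\bU_j$ and integrate out each $\bU_i$. With $\bU$ Haar distributed, H\"older's inequality gives
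\[
\E\chi^2\Big(R_j\Big\|\bigotimes_{i<j}\pi_{ij}\Big)=\E\prod_{i<j}\big(1+g_{ij}(\bU)\big)-1
\le\sum_{q=2}^K\binom Kq\Big(\frac{Mq^2}p\Big)^q\le\sum_{q=2}^K\Big(\frac{eMKq}{p}\Big)^q .
\]
If $eMK^2/p\le1/2$, the last sum is $O(K^2/p^2)$. Sum over $j$ and apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} for Gaussian entries]
Given $\bD_1,\dots,\bD_K$, the pair $(\xi_{ij},\xi_{ji})$ is a function of $\bU_i^T\bU_j$. It does not change when $\bU_j$ is replaced by $\bU_j\bE$ with $\bE$ diagonal. By Lemma \ref{group}, the probability in the theorem equals
\[
\E\prod_{i<j}\PP(\xi_{ij}\le s_{ij},\ \xi_{ji}\le s_{ji}\mid\bD_i,\bD_j)+O(p^{-1}).
\]
By Lemmas \ref{cond}(i) and \ref{edges}, each factor tends to $F_1(s_{ij})F_1(s_{ji})$ in probability.
\end{proof}

\section{Proof of Theorem \ref{t2}}

Deleting a sample cannot increase the distance, so $\mathrm{TV}_{p,K}$ is nondecreasing in $K$. It therefore suffices to treat $0<\kappa<\infty$. Put $\varepsilon=p^{-1/4}$ and $\bB=p^{-2/3}\cI\,\bOm$. Then
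\begin{equation}\label{sizes}
K\varepsilon^2\to0,\qquad \|\bB\|=O(K^{-3/2}),\qquad \tfrac12K^3\tr\bB^2\to v^2 .
\end{equation}

\subsection{Reduction to a mixture of product laws}

Let $\by_{ij}=(Y_{ij},Y_{ji})$, and let $Q_{ij}$ be its conditional law given $\bD_i,\bD_j$. On the event that $Q_{ij}$ differs from the unconditional law of $\by_{ij}$ by more than $\varepsilon$ at some point, redefine it to be that unconditional law. By Lemma \ref{cond}(i) this event has probability $O(p^{-D})$. Put $\pi=\E Q_{12}$.

Let $\PP_0$ be the law under which the $\by_{ij}$, $i<j$, are independent with law $\pi$. Let $\PP_1$ be the law obtained by drawing the spectra and then drawing the $\by_{ij}$ independently from the $Q_{ij}$. By Lemma \ref{group}, applied conditionally on the spectra, the true law of the table is within $O(p^{-1/3})$ of $\PP_1$. By Lemma \ref{edges}, $\pi$ differs by $o(1/K)$ from the law of two independent Bernoulli$(\alpha)$ variables. The relative entropy of $\PP_0$ with respect to the Bernoulli table is thus $K^2\cdot o(K^{-2})$. Hence
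\begin{equation}\label{red}
\mathrm{TV}_{p,K}=\tfrac12\E_0|\cL-1|+o(1),\qquad \cL=d\PP_1/d\PP_0 .
\end{equation}

Define $\phi(\by)=(y_1-\alpha,y_2-\alpha)^T/\sqrt{\alpha(1-\alpha)}$ and $\delta_{ij}(\by)=Q_{ij}(\by)/\pi(\by)-1$, so that $|\delta_{ij}|\le M\varepsilon$. Apply Lemma \ref{cond}(ii) at $(s_p,s_p)$, $(s_p,\infty)$ and $(\infty,s_p)$. It shows that, up to $o(p^{-1/3})$ in $L^2$, $Q_{12}$ is the product of two Bernoulli laws with parameters $\alpha+F_1'(s_\alpha)\Delta_{12}$ and $\alpha+F_1'(s_\alpha)\Delta_{21}$. Since $\E[\bDe\mid\bD_1]=\ba_1$, we obtain
\begin{equation}\label{score}
\bar\delta_1(\by):=\E[\delta_{12}(\by)\mid\bD_1]=\sqrt{\cI}\;\ba_1^T\phi(\by)+o_{L^2}(p^{-1/3}).
\end{equation}
By Lemma \ref{shift}(ii), $\cI\,\E\ba_1\ba_1^T=\bB+o(p^{-2/3})$. Under $\pi$ the vector $\phi$ has mean $O(p^{-D})$ and covariance $\bI+o(1)$.

\subsection{The second moment of the likelihood ratio}

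Let primes refer to an independent copy of all the spectra, and put $w_{ij}=\langle\delta_{ij},\delta_{ij}'\rangle_{L^2(\pi)}$. Then
\[
\E_0\cL^2=\E\prod_{i<j}(1+w_{ij})\le\E\exp\sum_{i<j}w_{ij}.
\]
The exponent is a U-statistic in the independent pairs $(\bD_i,\bD_i')$. Its kernel is symmetric, centered and bounded by $M\varepsilon^2$. Its Hoeffding decomposition is $(K-1)\sum_iw_i+R_2$, where $w_i=\langle\bar\delta_i,\bar\delta_i'\rangle_{L^2(\pi)}$ and $R_2$ is degenerate.

The $w_i$ are independent and centered, $K|w_i|\le MK\varepsilon^2\to0$, and $\E w_i^2=(1+o(1))\tr\bB^2$ by (\ref{score}). Hence for each fixed $t$,
\[
\E\exp\Big(t(K-1)\sum_iw_i\Big)\to e^{t^2v^2}.
\]
For $R_2$ use twice the martingale inequality $\|\sum X_j\|_q^2\le(q-1)\sum\|X_j\|_q^2$, once for each index. It gives $\|R_2\|_q\le MqK\varepsilon^2$ for $q\ge2$, so $\E e^{tR_2}\to1$ for each fixed $t$. H\"older's inequality, with an exponent close to one on the linear part, yields
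\begin{equation}\label{second}
\limsup_{p\to\infty}\E_0\cL^2\le e^{v^2}.
\end{equation}

\subsection{A statistic that attains the bound}

Consider the following sum over paths of length two:
\begin{equation}\label{T}
T=\sum_{i=1}^K\ \sum_{\substack{j<j'\\ j,j'\ne i}}\phi(\by_{ij})^T\,\bB\,\phi(\by_{ij'}).
\end{equation}
For the Bernoulli table, $T$ is a quadratic form without diagonal terms in independent, bounded, standardized variables. Its variance is $K\binom{K-1}2\tr\bB^2\to v^2$. Each row of its matrix has $O(K)$ nonzero entries, of size $O(K^{-3/2})$, so the operator norm of this matrix tends to zero. Such forms are asymptotically normal \cite[Theorem 5.2]{dJ}. Therefore $T\Rightarrow N(0,v^2)$ under $\PP_0$ as well.

By (\ref{score}), $\E_1T=K\binom{K-1}2(1+o(1))\tr\bB^2\to v^2$, while $\E_0T\to0$. Couple $\PP_1$ and $\PP_0$ as follows. Given the spectra, use an optimal coupling of $Q_{ij}$ and $\pi$, independently for the different pairs. Let $T_1,T_0$ be the two resulting values of $T$. Then $T_1-T_0$ is a sum over paths of terms of size $O(K^{-3/2})$. Each term vanishes with probability $1-O(\varepsilon)$, and the terms of vertex-disjoint paths are independent. In the product of two terms, an edge that belongs to only one of the two paths contributes a conditional mean of size $O(\varepsilon)$.

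There are $O(K^3)$ paths and $O(K^4)$ pairs of paths with exactly one common edge. There are $O(K^5)$ pairs with a common vertex and no common edge. By (\ref{sizes}),
\[
\mathrm{Var}(T_1-T_0)\le MK^{-3}\big(K^3\varepsilon+K^4\varepsilon^2+K^5\varepsilon^4\big)\to0 .
\]
Thus $T\Rightarrow N(v^2,v^2)$ under $\PP_1$.

Let $Z\sim N(0,v^2)$ and let $f$ be bounded and continuous. By (\ref{second}) and the two limit laws of $T$,
\[
\limsup_{p\to\infty}\E_0\big(\cL-f(T)\big)^2\le e^{v^2}-2\E f(Z+v^2)+\E f(Z)^2=\E\big(e^{Z-v^2/2}-f(Z)\big)^2 .
\]
Take $f(x)=\min(e^{x-v^2/2},A)$ and let $A\to\infty$. We find that $\cL-e^{T-v^2/2}\to0$ in $\PP_0$-probability, and that
\[
\tfrac12\E_0|\cL-1|\to\tfrac12\E|e^{Z-v^2/2}-1|=2\Phi(v/2)-1 .
\]
In view of (\ref{red}), Theorem \ref{t2} is proved. \qed

\section{Proof of Theorem \ref{t1}: General distributions}

We express each event $\{\xi_{ij}\le s_{ij}\}$ through an edge eigenvalue of a symmetric matrix, and then compare all these eigenvalues with the Gaussian ones at once. Replace the $O(p^2)$ entries of $\bX_1,\dots,\bX_K$ by standard normal variables, one at a time. The high probability estimates below hold uniformly over the intermediate ensembles, since these satisfy Condition \ref{c1} with common constants.

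\subsection{Reduction to a regular edge}

Fix $i\ne j$ and let $x=\mu_{ij}\exp(\sigma_{ij}s_{ij})$. Put $\bX=p^{-1/2}(\bX_i,\bX_j)$, $\bT=\diag(\bI_{n_i},-x\bI_{n_j})$ and
\[
\bH=\bH_{ij}=\bX\bT\bX^T=\frac{\bS_i-x\bS_j}{p},\qquad
\bG(z)=\begin{pmatrix}-z\bI&\bX\\ \bX^T&-\bT^{-1}\end{pmatrix}^{-1},
\]
\[
z_0(u)=-\frac1u+\frac{n_i}{p(1+u)}-\frac{xn_j}{p(1-xu)} .
\]
We use the following results of Fan and Johnstone \cite[Sections 2 and 3]{FJ}, which allow indefinite $\bT$ and an edge at the origin. Suppose that $u_*$ is a local minimum of $z_0$, that it is bounded and bounded away from the poles, and that $z_0''(u_*)$ is bounded away from zero. Put $E_*=z_0(u_*)$. Then there is $\delta_0>0$ such that, for each $\epsilon>0$:
\begin{itemize}
\item[(a)] With high probability $\bH$ has no eigenvalue in $[E_*+p^{-2/3+\epsilon},E_*+\delta_0]$.
\item[(b)] The largest eigenvalue of $\bH$ below $E_*+\delta_0$, centered at $E_*$ and multiplied by a factor of order $p^{2/3}$, converges in law to $F_1$.
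\item[(c)] Let $\bm\Pi$ be the real diagonal matrix $\diag(u_*\bI,-\bT(\bI+u_*\bT)^{-1})$. For $|z-E_*|\le\delta_0$ and $\Im z\ge p^{-1+\epsilon}$,
\[
\max_{a,b}|G_{ab}(z)-\Pi_{ab}|\prec|z-E_*|^{1/2}+(p\,\Im z)^{-1}.
\]
\end{itemize}
Item (c) is their entrywise local law, combined with the square root behavior of the limiting Stieltjes transform at the edge.

We check the hypothesis. The number $\tau=\tan\frac{\gamma+\psi}2=(\sqrt{n_in_j}+\sqrt{p(N-p)})/(n_j-p)$ solves $(n_j-p)\tau^2-2\sqrt{p(N-p)}\,\tau=n_i-p$. Hence for $x=\mu_{ij}=\tau^2$,
\[
z_0(u)=-\frac{(\tau\sqrt{N-p}\,u+\sqrt p)^2}{p\,u(1+u)(1-xu)} .
\]
The double zero is $u_*=-\tan(\gamma/2)/\tau$. If $n_j>p$, then $-1<u_*<0$. If $n_j<p$, then $\tau<-\cot(\gamma/2)$ and so $xu_*>1$. In both cases the denominator is negative at $u_*$, and by Condition \ref{c2} it stays so in the limit. Thus $u_*$ is a minimum of the required kind, with value zero. Our $x$ is $\mu_{ij}+O(p^{-2/3})$, so by the implicit function theorem (a)--(c) hold with $E_*=O(p^{-2/3})$.

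Fix a small $\delta\in(0,\delta_0/3)$, and let $\nu_{ij}$ be the largest eigenvalue of $\bH_{ij}$ below $\delta$.

\begin{lem}\label{inertia}
The events $\{\xi_{ij}\le s_{ij}\}$ and $\{\nu_{ij}\le0\}$ differ by an event of probability $o(1)$.
\end{lem}

\begin{proof}
By \cite[Theorem 2.10]{BEKYY}, with high probability $\|\bX\|\le M$ and the matrices $\bX_i$, $\bX_j$, $\bX$ have full rank. Diagonalizing $\bS_i$ and $\bS_j$ by one congruence then shows that the number of positive eigenvalues of $\bH$ is $(p-n_j)_+$ plus the number of roots of (\ref{pencil}) above $x$. It remains to show that, with probability $1-o(1)$, exactly $(p-n_j)_+$ eigenvalues of $\bH$ exceed $\delta$.

Consider Gaussian entries first. If $p>n_j$, the compression of $p\bH$ to $\ker\bS_j$ is a Wishart matrix of size $p-n_j$ with $n_i$ degrees of freedom. By Condition \ref{c2} its eigenvalues exceed $\delta p$ with high probability, for small $\delta$. So there are at least $(p-n_j)_+$ such eigenvalues. There are no more, because $\bH$ is within $o(1)$ in norm of $p^{-1}(\bS_i-(x+p^{-1/3})\bS_j)$, which by (\ref{crude}) has exactly $(p-n_j)_+$ positive eigenvalues.

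Replacing one entry changes $\bH$ by $O_\prec(p^{-1/2})$ in norm. By (a), with high probability no intermediate matrix has an eigenvalue in $[\delta/2,2\delta]$. So the count is the same for general entries.
\end{proof}

\subsection{Universality}

Take $\epsilon=1/100$ and
\[
\eta_1=p^{-2/3-\epsilon},\quad \eta=p^{-2/3-4\epsilon},\quad E_1\in\{-\eta_1,\eta_1\},\quad E_2=p^{-2/3+\epsilon},\quad \Psi=p^{-1/3+4\epsilon}.
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/3]$ and to zero on $[2/3,\infty)$. Put
\[
\cN_{ij}=\frac1\pi\int_{E_1}^{E_2}\Im\tr(\bH_{ij}-E-{\rm i}\eta)^{-1}\,dE,\qquad \cF=\prod_{i\ne j}\chi(\cN_{ij}).
\]
Each eigenvalue contributes a nonnegative amount to $\cN_{ij}$. One at distance $t\ge\eta_1$ from $\{E_1,E_2\}$ contributes the indicator of $[E_1,E_2]$, up to an error $M\eta E_2/t^2$. By (c), $\eta_1\Im\tr(\bH-E-{\rm i}\eta_1)^{-1}\prec1$ for $E=E_1,E_2$. So these errors sum to $O_\prec(\eta E_2/\eta_1^2)=O_\prec(p^{-\epsilon})$. Together with (a) this shows that, with high probability,
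\begin{equation}\label{smooth}
I\big(\max_{i\ne j}\nu_{ij}\le E_1-\eta_1\big)\le\cF\le I\big(\max_{i\ne j}\nu_{ij}\le E_1+\eta_1\big).
\end{equation}

\begin{lem}\label{gfc}
The values of $\E\cF$ for the given entries and for Gaussian entries differ by $o(1)$.
\end{lem}

\begin{proof}
Consider one replacement. Let $w$ be the entry concerned, divided by $\sqrt p$, and let $a$ be its row. Take any $\cN=\cN_{ij}$ that depends on $w$, and let $b$ be the index in $\bG$ of the column of $w$. Write $[f]=f(E_2+{\rm i}\eta)-f(E_1+{\rm i}\eta)$. At these two points (c) gives $\bG-\bm\Pi=O_\prec(\Psi)$ entrywise. Since $w\prec p^{-1/2}$, the resolvent identity shows that this remains true, uniformly, when $w$ is replaced by any number between $0$ and $w$. All the quantities below are bounded by fixed powers of $p$ and $1+\|\bX\|$, so such estimates pass to expectations.

We have $\cN=-\pi^{-1}\Im[\log\det(\bH-z)]$. By the Schur complement formula, $\det(\bH-z)$ is a constant multiple of $\det\bG(z)^{-1}$. Hence
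\[
\partial_w\cN=-\frac2\pi\Im[G_{ab}],\qquad
\partial_w^3\cN=-\frac2\pi\Im\big[6G_{aa}G_{bb}G_{ab}+2G_{ab}^3\big].
\]
Every derivative $\partial_w^q\cN$, $q\ge1$, has the form $\Im[P]$ with $P$ a real polynomial in $G_{aa},G_{bb},G_{ab}$. Since $\bm\Pi$ is real and bounded, $\partial_w^q\cN\prec\Psi$. Taylor's formula gives
\begin{equation}\label{taylor}
\E\cF(w)=\E\cF(0)+\frac1{2p}\E\cF''(0)+\frac{\E w^3}{6}\,\E\cF'''(0)+O_\prec(p^{-2}\Psi).
\end{equation}
The first two terms do not depend on the law of $w$. In the third, with everything evaluated at $w=0$,
\[
\cF'''(0)=-\frac{12}\pi\sum_{\cN}\frac{\partial\cF}{\partial\cN}\,\Pi_{aa}^2\Pi_{bb}\,\Im\Big[\frac{G_{ab}}{G_{aa}}\Big]+O_\prec(\Psi^2),
\]
where the sum runs over the boundedly many $\cN_{ij}$ that depend on $w$.

Let a superscript $(a)$ mean that row $a$ has been deleted from all the samples. By Cramer's rule $G_{aa}=\det(\bH^{(a)}-z)/\det(\bH-z)$, so for every pair
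\[
\cN_{ij}-\cN_{ij}^{(a)}=\pi^{-1}[\arg G_{aa}]\prec\Psi .
\]
Here we used that $G_{aa}$ lies in the upper half plane and is within $O_\prec(\Psi)$ of the real number $u_*$, which is bounded away from zero. As $G_{ab}/G_{aa}\prec\Psi$, we may evaluate $\partial\cF/\partial\cN$ at the $\cN^{(a)}_{ij}$, at a cost $O_\prec(\Psi^2)$. This factor is then independent of row $a$. On the other hand
\[
G_{ab}/G_{aa}=-\sum_{b'}X_{ab'}G^{(a)}_{b'b}
\]
has conditional mean zero given the other rows. Thus $\E\cF'''(0)\prec\Psi^2$. Summing (\ref{taylor}) over the $O(p^2)$ replacements bounds the total change by $O_\prec(p^{1/2}\Psi^2+\Psi)=o(1)$.
\end{proof}

By (b), $\PP(|\nu_{ij}|\le2\eta_1)\to0$. Hence (\ref{smooth}) and Lemma \ref{gfc} show that $\PP(\max_{i\ne j}\nu_{ij}\le0)$ differs by $o(1)$ from its Gaussian value. By Lemma \ref{inertia} the same holds for $\PP(\xi_{ij}\le s_{ij}\text{ for all }i\ne j)$. The Gaussian limit was found in Section 4, and this completes the proof of Theorem \ref{t1}. \qed

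\end{document}
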